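# The K-Partitioning Problem: Weighted Sub-Representative Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $K$-partitioning problem asks for a partition of the $n$ nodes of an edge-weighted complete graph into exactly $K$ clusters of least total internal weight. Alès and Knippel determined which of their $O(n^2)$ *sub-representative inequalities* define facets of the polytope $P_{ext}$ of the extended edge-representative formulation. We replace the single edge of these inequalities by an arbitrary weighted graph and give necessary and sufficient conditions for the result to define a facet. The characterization holds for $|T|+3\le K\le n-2$, where $T$ is the node set of the graph. It also holds for $\kappa+1\le K\le n-2$ when the coefficients of the first $3\kappa$ representatives follow a $\kappa$-coloring of the graph.

For every $K\in\{3,\dots,n-3\}$, graphs with one edge already give $2^n-2n$ facets. In the same range we construct $(n-K)^{\Omega(n^2)}$ facets which share a $0,\pm1$ left-hand side and can be separated in polynomial time. Since $P_{ext}$ has $(n-K)^{O(n^2)}$ facets, the order of the exponent is optimal. When $n-K\to\infty$ we obtain $(n-K)^{(1/2-o(1))n^2}$ facets, and the constant $1/2$ is optimal for inequalities of our class with a common left-hand side.

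**Keywords:** graph partitioning, integer programming, polyhedral approach, facets, separation, extended formulation

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with a weight on each edge. In the $K$-partitioning problem, $V$ must be split into exactly $K$ non-empty *clusters* so that the edges lying inside the clusters have minimum total weight. This paper is about the facets of a polytope associated with this problem.

Grötschel and Wakabayashi [14] study partitions through edge variables when the number of clusters is free. Chopra and Rao [8] bound this number and also consider variables which assign nodes to clusters. Fairbrother and Letchford [12] relate the two kinds of polytopes by projection.

Alès, Knippel and Pauchet [2] fix the number of clusters without creating symmetry by marking the lowest node of each cluster as its *representative*, an idea used by Campêlo et al. [6] for coloring. Faber et al. [11] have recently applied this formulation to the $p$-regions problem. Alès and Knippel [1] extend it with variables which give the representative of each node. For the resulting polytope $P_{ext}$, they introduce the sub-representative inequalities and characterize those which define facets [1, Theorem 3.9]. Together with three families of linearization constraints, this gives $O(n^2)$ facets. We are not aware of a later extension of this theorem.

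We show that it is the first case of a much more general result. A sub-representative inequality bounds one edge variable, and it treats all possible representatives of the edge alike. We allow any weighted graph, with node set $T$, in place of the edge, and we let each representative have its own coefficients. Our results are the following.

- We characterize the facet-defining inequalities of this class when $|T|+3\le K\le n-2$. The same conditions apply down to $K=\kappa+1$ for inequalities which are *anchored* to a $\kappa$-coloring of the graph (Theorem 3.3).
- For a single edge we obtain $2^n-2n$ inequalities and determine which are facet-defining for every $K\in\{3,\dots,n-2\}$. This contains Theorems 3.8 and 3.9 of [1]. Non-negative weights give no other facet (Theorems 3.7 and 3.8).
- For $K\in\{3,\dots,n-3\}$, one $0,\pm1$ weight vector yields $(n-K)^{\Omega(n^2)}$ facets which can be separated in polynomial time. It follows that $P_{ext}$ has $(n-K)^{\Theta(n^2)}$ facets (Theorems 3.14 and 4.1).

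Superexponential numbers of facets are known for random 0/1-polytopes [4] and for specially constructed ones [7]. Here they occur in a tractable family of cuts for a given formulation.

Section 2 recalls the formulation and defines the inequalities. Section 3 contains the polyhedral results, including the variants with at least or at most $K$ clusters. Separation is treated in Section 4. Two upper bounds on the number of facets are proved in the Appendix.

## 2 Formulation and valid inequalities

Throughout the paper, $K\in\{3,\dots,n-2\}$ and $d=n-K$. A cluster of a $K$-partition has at most $d+1$ nodes.

### 2.1 Extended edge-representative formulation

For $i<j$, variable $x_{ij}$ equals 1 if $i$ and $j$ are in the same cluster. Variable $y_{ij}$, written $\tilde x_{ij}$ in [1], equals 1 if $i$ is the representative of $j$. The polytope $P_{ext}$ is the convex hull of the vectors $(x,y)$ of all $K$-partitions. It lies in the hyperplane

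$$\sum_{i<j}y_{ij}=d. \tag{1}$$

In [1], this equation is used to eliminate one variable. We keep it and set $z_{ij}=x_{ij}-y_{ij}$. Thus $z_{ij}=1$ when $i$ and $j$ share a cluster which neither of them represents. As $z_{1j}=0$, our coordinates are $y_{ij}$ for $1\le i<j$ and $z_{ij}$ for $2\le i<j$.

For $2\le i<j$, the sub-representative inequality $x_{ij}\le\sum_{h\le i}y_{hj}$ becomes

$$z_{ij}\le\sum_{h<i}y_{hj}. \tag{2}$$

It defines a facet if and only if $K\le n-3$ or $i=2$ [1, Theorem 3.9]. The third linearization inequality of [1] becomes

$$z_{ij}\le\sum_{h<i}y_{hi}. \tag{3}$$

It defines a facet if $K\le n-3$ and $i\ge4$ [1, Theorem 3.8].

### 2.2 A weighted extension

Let $a\ne0$ be a vector of real weights on the edges with both ends in $V\setminus\{1\}$. Its *support* is the graph formed by the edges of non-zero weight. Let $T$ be the set of ends of these edges, and put $Z=V\setminus T$ and $T^h=\{j\in T: j>h\}$. Note that $1\in Z$.

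For a set of nodes $U$, let $a(U)$ be the total weight of the edges inside $U$. For a vector $b$ indexed by nodes, let $b(U)=\sum_{u\in U}b_u$. For $X\subseteq T$, define

$$B(X)=\{b\in\mathbb R^X:\ b(U)\ge a(U)\ \ \forall U\subseteq X\}. \tag{4}$$

The sets $U$ of size one show that the vectors of $B(X)$ are non-negative.

Choose a vector $b_h\in B(T^h)$ for each $h\in V$. The associated *weighted sub-representative inequality* is

$$\sum_{2\le i<j}a_{ij}z_{ij}\ \le\ \sum_{h\in V}\sum_{j\in T^h}b_{hj}y_{hj}. \tag{5}$$

Let $f$ be its right-hand side minus its left-hand side. The value of $f$ on a partition is the sum, over its clusters $C$, of

$$f(C)=b_h(C\cap T^h)-a(C\cap T^h),\qquad h=\min C. \tag{6}$$

Each of these terms is non-negative, so (5) is valid.

**Remark 2.1** Consider any inequality which holds for all partitions of $V$ and is tight for the partition into singletons. It has the form $a^Tz\le b^Ty$. If $a\neq0$, testing it on the partitions with only one cluster of size at least two shows that it is the sum of an inequality (5) and of non-negative multiples of the constraints $y_{hj}\ge0$.

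## 3 Polyhedral results

We first characterize the facets defined by (5). We then apply the characterization to a single edge and to chains of bipartite blocks, and we count the facets obtained.

### 3.1 Notations

Sets of nodes are identified with their incidence vectors. A set is *stable* if it contains no edge of the support of $a$. A *root* of $b\in B(X)$ is a set $U\subseteq X$ such that $b(U)=a(U)$. Thus $b$ is a vertex of $B(X)$ if and only if its roots span $\mathbb R^X$. We denote by $\mathcal R_h^p$ the set of roots of $b_h$ with at most $p$ nodes.

A cluster $C$ is *tight* if $f(C)=0$. Singletons and subsets of $Z$ are tight. A partition satisfies (5) with equality if and only if all its clusters are tight, and we then call it tight.

A *form* is a linear function $g=\sum\beta_{hj}y_{hj}-\sum\alpha_{ij}z_{ij}$. Its value on a partition is the sum, over the clusters, of

$$g(C)=\beta_h(C\setminus\{h\})-\alpha(C\setminus\{h\}),\qquad h=\min C. \tag{7}$$

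Every form vanishes on singletons. The next lemma restates [1, Theorem 3.3(iii)]. We will also apply it to subsets of $V$.

**Lemma 3.1** *If $3\le K\le n-2$, a form which vanishes on all $K$-partitions is zero. Hence a form which is constant on them is a multiple of $\sum y_{ij}$.*

**Proof.** Fix three nodes and split the others into $K-2$ clusters. Joining any two of the three nodes gives a $K$-partition. Thus adjacent edges have the same coefficient $\beta$, and all the $\beta_{hj}$ have a common value $\mu$.

Next, compare $\{1,u,v\},\{w\}$ with $\{1,u\},\{v,w\}$, the other nodes forming $K-2$ fixed clusters. This gives $\alpha_{uv}=0$. The value of the form is then $\mu d$, so $\mu=0$. The second statement follows from (1). □

Consequently, (5) defines a facet if and only if every form which vanishes on the tight $K$-partitions is a multiple of $f$. In particular, distinct facet-defining inequalities (5) with the same vector $a$ define distinct facets.

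The first part of the following lemma is the usual sequential lifting argument [17].

**Lemma 3.2**

*(i) If $X\subseteq X'\subseteq T$, every vertex of $B(X)$ extends to a vertex of $B(X')$.*

*(ii) Let $X_1,\dots,X_p$ be disjoint subsets of $T$, no two of which are joined by an edge of positive weight. Any choice of vertices of $B(X_1),\dots,B(X_p)$ forms a vertex of $B(X_1\cup\dots\cup X_p)$.*

*(iii) If $X$ is stable, then $0$ is a vertex of $B(X)$, and all subsets of $X$ are roots of it.*

**Proof.** For (i), add the nodes one at a time, giving a new node $v$ the value $\max_{U\subseteq X}\,(a(U\cup\{v\})-b(U))$. The new vector satisfies (4) and has a root which contains $v$. For (ii), validity follows from $a(U)\le\sum_i a(U\cap X_i)$, and the roots of the chosen vertices remain roots. Part (iii) is immediate. □

### 3.2 The weighted sub-representative inequalities

We say that (5) is *$\kappa$-anchored* if $\{1,\dots,3\kappa\}\subseteq Z$ and $T$ can be partitioned into stable sets $S_1,\dots,S_\kappa$ so that $b_l$, $b_{\kappa+l}$ and $b_{2\kappa+l}$ vanish on $S_l$ for each $l$. The nodes $l$, $\kappa+l$ and $2\kappa+l$ are the *anchors of color $l$*. Since $a\ne0$, we have $\kappa\ge2$. By Lemma 3.2, the vectors of the anchors can always be chosen among the vertices of $B(T)$. The definition puts no restriction on $b_h$ for $h>3\kappa$.

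**Theorem 3.3** *Let $K\in\{3,\dots,n-2\}$. Suppose that $K\ge|T|+3$, or that (5) is $\kappa$-anchored and $K\ge\kappa+1$. Then (5) defines a facet of $P_{ext}$ if and only if the following conditions hold:*

*(i) for every $h\in V$, the set $\mathcal R_h^d$ spans $\mathbb R^{T^h}$;*

*(ii) for every $v\in Z\setminus\{1\}$, the set $\bigcup_{h<v}\mathcal R_h^{d-1}$ spans $\mathbb R^T$;*

*(iii) if a vector $\alpha$ indexed by the edges inside $T$ and vectors $\beta_h\in\mathbb R^{T^h}$ satisfy $\beta_h(U)=\alpha(U)$ for all $h$ and all $U\in\mathcal R_h^d$, then $\alpha$ is a multiple of $a$.*

*The three conditions are necessary for every $K\in\{3,\dots,n-2\}$.*

Condition (i) says that each $b_h$ is a vertex determined by roots which fit in a cluster. Condition (iii) says that these roots determine $a$ up to a factor.

Call *test clusters* the tight clusters with at most $d+1$ nodes which either contain at most two nodes of $Z$ or have the form $\{1,v,w\}\subseteq Z$.

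**Lemma 3.4** *If (i)–(iii) hold, every form which vanishes on the test clusters is a multiple of $f$. If one of these conditions fails, some form which is not a multiple of $f$ vanishes on all tight clusters with at most $d+1$ nodes.*

**Proof.** Assume (i)–(iii) and let $g$ vanish on the test clusters. The clusters $\{h,v\}$ give $\beta_{hv}=0$ for $v\in Z$ and $h<v$. The clusters $\{1,v,w\}$ then give $\alpha_{vw}=0$ for $v,w\in Z\setminus\{1\}$.

Let $v\in Z\setminus\{1\}$, $h<v$ and $U\in\mathcal R_h^{d-1}$. Comparing $\{h\}\cup U$ with $\{h,v\}\cup U$ gives $\sum_{u\in U}\alpha_{vu}=0$. By (ii), $\alpha_{vu}=0$ for all $u\in T$.

Finally, the clusters $\{h\}\cup U$ with $U\in\mathcal R_h^d$ give $\beta_h(U)=\alpha(U)$. By (iii), $\alpha=\lambda a$ for some $\lambda$. Then $\beta_h-\lambda b_h$ vanishes on $\mathcal R_h^d$, so it is zero on $T^h$ by (i). Hence $g=\lambda f$.

For the second statement we define a form whose unspecified coefficients are zero.

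- If (i) fails for $h$, take a non-zero $\beta_h\in\mathbb R^{T^h}$ orthogonal to $\mathcal R_h^d$.
- If (ii) fails for $v$, take a non-zero vector $(\alpha_{vu})_{u\in T}$ orthogonal to $\bigcup_{h<v}\mathcal R_h^{d-1}$.
- If (iii) fails, take the vectors $\alpha$ and $\beta_h$ of a counterexample.

None of these forms is a multiple of $f$, because $a\neq0$. Let $C$ be a tight cluster with $|C|\le d+1$ and $h=\min C$. Then $C\cap T^h\in\mathcal R_h^d$. If $C\setminus\{h\}$ meets $Z$, we even have $C\cap T^h\in\mathcal R_h^{d-1}$. So in each case the form vanishes on $C$. □

**Proof of Theorem 3.3.** Necessity follows from the second part of Lemma 3.4. For sufficiency, let $g$ vanish on the tight $K$-partitions. By the first part, it is enough to prove that $g$ vanishes on the test clusters.

*Suppose that $K\ge|T|+3$.* Keep the nodes of $T$ as singletons and split $Z$ into $K-|T|$ clusters in all possible ways. These partitions are tight and $3\le K-|T|\le|Z|-2$. By Lemma 3.1, $g$ vanishes on all subsets of $Z$.

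Let $C$ be a test cluster. As $|V\setminus C|\ge K-1$, we can complete $C$ to a tight $K$-partition with the singletons of $T\setminus C$ and $K-1-|T\setminus C|$ subsets of $Z$. Hence $g(C)=0$.

*Suppose that (5) is $\kappa$-anchored and $K\ge\kappa+1$.* Let $X=V\setminus\{1,\dots,\kappa\}$, so that $|X|\ge d+1$. A node of $X$ *fits* color $l$ if it belongs to $S_l\cup Z$. A *basic partition* is obtained by choosing $d$ nodes of $X$ and attaching each of them to a node $l\le\kappa$ whose color it fits. The other nodes of $X$ remain singletons. Basic partitions are tight $K$-partitions.

*Step 1: $\alpha_{vu}=0$ for $v\in Z\cap X$ and $u\in X\setminus\{v\}$.* Let $u,u'\in X\setminus\{v\}$ be distinct nodes which fit distinct colors $l,l'$. Attach $d-2$ other nodes of $X\setminus\{v\}$ in a fixed way. We obtain four basic partitions by making two independent choices: attach $v$ to $l$ or to $l'$, and attach either $u$ to $l$ or $u'$ to $l'$. In the alternating sum of the four values of $g$, the terms which depend on at most one choice cancel. What remains is $\alpha_{vu}+\alpha_{vu'}=0$.

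The set $Z\cap X$ has at least $2\kappa\ge4$ nodes, and they fit all colors. Given $v$ and $u$, choose two other nodes $w,w'$ in this set. Any two of $\alpha_{vu},\alpha_{vw},\alpha_{vw'}$ sum to zero, so all three vanish.

*Step 2: $\alpha_{uu'}=0$ for $u,u'\in S_l$.* Attach $d-2$ nodes of $X\setminus\{u,u',\kappa+l\}$ as in a basic partition. Attach each of $u$ and $u'$ to $l$ or to $\kappa+l$. The four resulting $K$-partitions are tight, and their alternating sum gives $2\alpha_{uu'}=0$.

*Step 3: $g(\{l\}\cup Y)=0$ if $l\le\kappa$ and all nodes of $Y\subseteq X$ fit $l$.* By Steps 1 and 2, this value is $\sum_{u\in Y}\beta_{lu}$. Let $u\ne u'$ fit $l$ and $l'$, which may be equal. Attach $d-1$ other nodes in a fixed way, and then attach either $u$ to $l$ or $u'$ to $l'$. This gives $\beta_{lu}=\beta_{l'u'}$. All these coefficients therefore have a common value $\mu$, and any basic partition gives $d\mu=0$.

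*Step 4: $g(C)=0$ if $C\subseteq X$ is tight and $|C|\le d+1$.* Complete $C$ to a tight $K$-partition by attaching $d+1-|C|$ nodes of $X\setminus C$ as in a basic partition, and apply Step 3.

*Step 5: $g(C)=0$ for every test cluster $C$.* The cluster $\{1,\kappa+1,2\kappa+1\}$ is covered by Step 3. Every other test cluster misses an anchor of each color. Let $p_l$ be the lowest anchor of color $l$ outside $C$.

There are $n-|C|-\kappa\ge d+1-|C|$ nodes outside $C\cup\{p_1,\dots,p_\kappa\}$. Choose $d+1-|C|$ of them. Attach those which lie in $S_l$ or are anchors of color $l$ to $p_l$, and attach the other chosen nodes to $p_1$. Together with $C$ and the remaining singletons, this gives a tight $K$-partition. The form $g$ vanishes on the cluster of $p_l$, by Step 3 if $p_l=l$ and by Step 4 otherwise. Hence $g(C)=0$. □

As a first application, we transfer facets from the Boolean quadric polytope [18]. For a graph $H$, this is the full-dimensional convex hull of the vectors $((\xi_i)_{i},(\xi_i\xi_j)_{ij\in E(H)})$ with $\xi$ binary.

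**Corollary 3.5** *Let $T\subseteq\{3\kappa+2,\dots,n\}$ be partitioned into stable sets $S_1,\dots,S_\kappa$, and let $H$ be the complete multipartite graph with these classes. Suppose that $\sum a_{ij}\xi_i\xi_j\le\sum b_i\xi_i$ defines a facet of the Boolean quadric polytope of $H$. Set $b_{3\kappa+1}=b$. For every other $h$, take any vertex $b_h$ of $B(T^h)$, subject only to (5) being $\kappa$-anchored for these classes. Then (5) defines a facet of $P_{ext}$ for $\kappa+1\le K\le n-|T|-1$.*

**Proof.** Since $d-1\ge|T|$, the limits on the size of the roots play no role. The roots of $b$ span $\mathbb R^T$, because otherwise the given facet would satisfy a non-trivial equation without quadratic terms. Thus every $b_h$ is a vertex, which gives (i). The roots of $b_1$ give (ii). In (iii), the roots of the anchors force $\alpha=0$ inside each $S_l$. The roots of $b$ then force $\alpha$ to be a multiple of $a$. □

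**Remark 3.6** The hypotheses of Theorem 3.3 cannot be replaced by a lower bound on $K$ which is sublinear in $|T|$ or $\kappa$. Let $T=\{c\}\cup L$ with $|L|\ge2$, and give weight $1$ to the edges between $c$ and $L$ and weight $-1$ to the edges inside $L$. Then $\sum a_{ij}\xi_i\xi_j\le\xi_c$ is one of Padberg's facet-defining cut inequalities [18]. For large $n$, the proof of Corollary 3.5 therefore gives an anchored inequality, with $\kappa=|T|$, which satisfies (i)–(iii). However, a root has non-negative weight, so it contains at most three nodes of $L$. A tight cluster thus contains at most four of them, and no $K$-partition is tight if $K<|L|/4$.

### 3.3 The one-edge inequalities

Let $T=\{i,j\}$ with $2\le i<j$, and let $a_{ij}=1$. The vertices of $B(T)$ are $(1,0)$ and $(0,1)$. Choosing one of them for each $h<i$ amounts to choosing a map $\sigma:\{1,\dots,i-1\}\to\{i,j\}$. We obtain the *one-edge inequality*

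$$z_{ij}\le\sum_{h<i}y_{h,\sigma(h)}. \tag{8}$$

There are $\sum_{i=2}^{n-1}(n-i)2^{i-1}=2^n-2n$ such inequalities. The two constant maps give (2) and (3). For a fixed edge, the inequalities (8) together say that $z_{ij}\le\sum_{h<i}\min(y_{hi},y_{hj})$. This way of comparing two assignment vectors is the one used in the relaxations of multiway cut by Călinescu et al. [5] and of uniform labeling by Kleinberg and Tardos [16]. We determine its facial status for $P_{ext}$.

**Theorem 3.7** *Let $K\in\{3,\dots,n-2\}$. Inequality (8) defines a facet of $P_{ext}$ if and only if $K\le n-3$, or $i=2$ and $\sigma(1)=j$.*

**Proof.** For $h<i$, the non-empty roots of $b_h$ are $T$ and $T\setminus\{\sigma(h)\}$. For $i\le h<j$, the only one is $\{j\}$. So Condition (i) holds, and (iii) is trivial. Condition (ii) holds when $d\ge3$. When $d=2$ and $i\ge3$, it fails for $v=2$. When $d=2$ and $i=2$, it holds if and only if $\{2\}$ is a root of $b_1$, that is, $\sigma(1)=j$. This proves necessity.

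For sufficiency, let $g$ vanish on the tight $K$-partitions. By Lemma 3.4, we only need to show that it vanishes on the test clusters. We give a direct argument, which also covers $K\in\{3,4\}$.

Suppose that $K\le n-3$. For $D\subseteq V\setminus\{j\}$, put $g'(D)=g(D)$ if $i\notin D$, and $g'(D)=g(D\cup\{j\})-\beta_{ij}$ if $i\in D$. By (7), $g'$ is a form on $V\setminus\{j\}$. Its coefficients are those of $g$, except for

$$\beta'_{hi}=\beta_{hi}+\beta_{hj}-\alpha_{ij}-\beta_{ij},\qquad \beta'_{iu}=\beta_{iu}-\alpha_{ju},\qquad \alpha'_{iu}=\alpha_{iu}+\alpha_{ju}.$$

Every partition which keeps $i$ and $j$ together is tight. Hence $g'$ equals $-\beta_{ij}$ on all $K$-partitions of $V\setminus\{j\}$. Lemma 3.1 gives $g'(D)=\mu(|D|-1)$, with $\mu(d-1)=-\beta_{ij}$. A partition made of $\{i\}$, $\{j\}$ and $K-2$ subsets of $Z$ gives $\mu d=0$. Thus $g$ vanishes on the clusters which contain both or neither of $i$ and $j$.

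A test cluster which contains exactly one of these two nodes can be completed to a tight $K$-partition by the other one and $K-2$ subsets of $Z$. So $g$ vanishes on it too.

Suppose that $K=n-2$, $i=2$ and $\sigma(1)=j$. A tight triple forms a tight $K$-partition with singletons, so $g$ vanishes on it. Every pair except $\{1,j\}$ is tight. Since $n\ge5$, each tight pair lies on a 5-cycle of $G$ which avoids the edge $1j$. Any two disjoint edges $e,e'$ of this cycle satisfy $g(e)+g(e')=0$. These five relations form an odd cycle, so $g$ vanishes on the five edges. □

The next theorem shows that further facets require both signs, and also require $K\le n-3$.

**Theorem 3.8** *Suppose that (5) defines a facet of $P_{ext}$. If no cycle of the support of $a$ has exactly one negative edge, or if $K=n-2$, then (5) is a positive multiple of an inequality (8) or of an inequality $z_{ij}\ge0$.*

**Proof.** Assume the first hypothesis and let $a^+$ be the positive part of $a$. Split a set $U\subseteq T^h$ into the connected components $U_p$ formed by its positive edges. No negative edge lies inside a component, so $a^+(U)=\sum_pa(U_p)\le b_h(U)$.

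By the max-flow min-cut theorem, the weight of each positive edge inside $T^h$ can therefore be divided between its ends so that each node $u$ receives at most $b_{hu}$. For $i<j$, let $\theta^h_{ij}$ be the fraction of $a_{ij}$ given to $i$. Then $f$ is the sum of

$$\sum_{a_{ij}>0}a_{ij}\Big(\sum_{h<i}\big(\theta_{ij}^hy_{hi}+(1-\theta_{ij}^h)y_{hj}\big)-z_{ij}\Big)$$

and of a non-negative combination of the variables. Each large bracket is a convex combination of slacks of inequalities (8). Every slack or variable which occurs with a positive coefficient vanishes on the facet, so it is a multiple of $f$. It cannot be a variable $y_{hj}$, since $a\ne0$.

Now let $K=n-2$. If $a\ge0$, the first case applies. If $a_{ij}<0$, no cluster $\{h,i,j\}$ with $h<i<j$ is tight. So $z_{ij}$ vanishes on the facet and is a multiple of $f$. □

### 3.4 The chain inequalities

We now construct weights for which the polyhedra $B(T^h)$ have many vertices, all determined by small roots. The parameters are positive integers $s$, $q$ and $m$, with $s=1$ if $q=1$. Let $k=\lceil\log_2q\rceil$.

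A *block* consists of $s$ *hubs*, $k$ *switches* and $q$ *leaves*. Index the coordinates of $\{0,1\}^k$ by the switches. Partition this cube into $q$ subcubes $Q_w$, one for each leaf $w$, by merging $2^k-q$ disjoint pairs of adjacent points. The non-zero weights inside a block are:

- $a_{ow}=1$ for each hub $o$ and each leaf $w$;
- $a_{cw}=1$ if $Q_w$ fixes the coordinate of switch $c$ to 1;
- $a_{cw}=-1$ if $Q_w$ fixes this coordinate to 0.

This block is modeled on the $I_{mm22}$ Bell inequalities of Collins and Gisin [9], which Avis and Ito [3] proved to be facet-defining.

Take $m$ disjoint blocks $G_1,\dots,G_m$, select a hub $o_t$ and a leaf $w_t$ in each $G_t$, and add $m-1$ *connectors* $v_1,\dots,v_{m-1}$. The *spine* is the sequence

$$o_1,w_1,v_1,o_2,w_2,v_2,\dots,o_m,w_m.$$

As in the 2-chorded paths of [14], consecutive nodes of the spine are joined with weight $1$, and nodes at distance two with weight $-1$. All remaining weights are zero.

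The set $T$ is partitioned into the stable sets $S_1$ (hubs and switches), $S_2$ (leaves) and $S_3$ (connectors). We put $\kappa=2$ if $m=1$, and $\kappa=3$ otherwise. We also put $\rho=2$ if $q=1$, and $\rho=s+q+k+2$ otherwise.

For a hub $o$, let $X_o$ consist of $o$ and of the switches and leaves of its block. Define $b^o\in\mathbb R^{X_o}$ as follows. It equals 1 on $o$ and 0 on the switches. On a leaf $w$, it equals the number of coordinates which $Q_w$ fixes to 1.

**Lemma 3.9** *The vector $b^o$ is a vertex of $B(X_o)$. Suppose that $\alpha$ vanishes inside $S_1$ and inside $S_2$, and that $\beta(U)=\alpha(U)$ for all roots $U$ of $b^o$ with at most $k+3$ nodes. Then $\alpha=\beta_o\,a$ inside $X_o$.*

**Proof.** Describe $U\subseteq X_o$ by a triple $(\varepsilon,\xi,L)$, where $\varepsilon\in\{0,1\}$ indicates whether $o\in U$, $\xi\in\{0,1\}^k$ indicates the switches of $U$, and $L$ is its set of leaves. With $\delta$ the Hamming distance,

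$$b^o(U)-a(U)=\varepsilon+\sum_{w\in L}\big(\delta(\xi,Q_w)-\varepsilon\big). \tag{9}$$

Exactly one leaf $w(\xi)$ has $\delta(\xi,Q_{w(\xi)})=0$. So (9) is non-negative and $b^o\in B(X_o)$.

Put $g_w(\varepsilon,\xi)=\beta_w-\alpha_{ow}\varepsilon-\sum_c\alpha_{cw}\xi_c$. Then

$$\beta(U)-\alpha(U)=\beta_o\varepsilon+\sum_c\beta_c\xi_c+\sum_{w\in L}g_w(\varepsilon,\xi).$$

We use four kinds of roots, each with at most $k+3$ nodes.

1. The roots $(0,\xi,\emptyset)$ give $\beta_c=0$ for every switch $c$.
2. The roots $(0,\xi,\{w(\xi)\})$ give $g_w(0,\xi)=0$ on $Q_w$. Hence $\alpha_{cw}=0$ when $Q_w$ does not fix $c$.
3. The roots $(1,\xi,\{w(\xi)\})$ give $g_w(1,\xi)=-\beta_o$ on $Q_w$. Hence $\alpha_{ow}=\beta_o$.
4. The roots $(1,\xi,\{w(\xi),w\})$ with $\delta(\xi,Q_w)=1$ give $g_w(1,\xi)=0$.

By the last two items, leaving $Q_w$ through a fixed coordinate $c$ increases $g_w$ by $\beta_o$. This means that $\alpha_{cw}=\beta_oa_{cw}$, which proves the second statement. For $\alpha=0$, the same relations give $\beta=0$. So the roots span $\mathbb R^{X_o}$ and $b^o$ is a vertex. □

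**Lemma 3.10** *For every $X\subseteq T$ and every vertex $b$ of $B(X)$, the roots of $b$ with at most $\rho$ nodes span $\mathbb R^X$.*

**Proof.** We show that every $U\subseteq T$ can be partitioned into sets $U_p$ with $|U_p|\le\rho$ and $a(U)\le\sum_pa(U_p)$. This is enough. Indeed, if $U$ is a root, then

$$a(U)=\sum_pb(U_p)\ge\sum_pa(U_p)\ge a(U),$$

so all the $U_p$ are roots.

If $q=1$, then $T$ is the spine. Cut each maximal run of consecutive nodes of $U$ into consecutive pairs and at most one singleton. A run of $\ell\ge2$ nodes has weight $(\ell-1)-(\ell-2)=1$, while its parts have total weight $\lfloor\ell/2\rfloor$. No positive edge joins two runs.

If $q\ge2$, start from the sets $U\cap G_t$. Add a connector $v_t\in U$ to the set of $G_t$ if $w_t\in U$, and to the set of $G_{t+1}$ otherwise. The only positive edges which can join two parts are the edges $v_to_{t+1}$ with $w_t\in U$. Each of them is offset by the negative edge $w_to_{t+1}$, which then also joins two parts. □

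We now place $T$ in $V$. Assume that

$$n\ge m(s+q+k+14)+s+2. \tag{10}$$

Let $T$ consist of the last $m(s+q+k+1)-1$ nodes, numbered so that the leaves of each block precede its hubs. Then $|Z|\ge13m+s+3$. Consider the following vectors.

(a) For each $l\le\kappa$, three copies of the zero vector on $S_l$.

(b) For each $p\le s$, the vector which equals $b^o$ on $X_o$ in every block, where $o$ is the $p$-th hub of that block.

(c) For any three consecutive nodes $u,v,w$ of the spine, the vector $(0,1,0)$ on these nodes. Its roots include $\{u\}$, $\{w\}$, $\{u,v\}$, $\{v,w\}$ and $\{u,v,w\}$.

(d) For each node $u$ of the spine and each $l\le\kappa$, the zero vector on the stable set formed by $u$ and the nodes of $S_l$ which are not adjacent to $u$ in the support.

(e) For each $t\le m$, the zero vector on the stable set formed by the nodes of $(S_1\cap G_t)\cup(S_2\setminus G_t)$ which are not on the spine.

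There are at most $9+s+(3m-3)+3(3m-1)+m=13m+s+3$ of these vectors. Each is a vertex of $B(X)$, where $X$ is the set on which it is defined. For (c) this is checked directly, and for the others it follows from Lemmas 3.2 and 3.9.

Extend them to vertices of $B(T)$ by Lemma 3.2. Assign the extensions to the first nodes of $V$, giving those of type (a) to the anchors. For every other node $h$, let $b_h$ be an *arbitrary* vertex of $B(T^h)$. We call the resulting inequalities (5) the *chain inequalities* with parameters $(s,q,m)$.

**Theorem 3.11** *If (10) holds and $\kappa+1\le K\le n-\rho-1$, every chain inequality with parameters $(s,q,m)$ defines a facet of $P_{ext}$. There are at least $(s+1)^{\binom{mq}{2}}$ distinct such facets.*

**Proof.** The inequality is $\kappa$-anchored. Since $\rho\le d-1$, Lemma 3.10 gives Condition (i). Applied to $b_1$, it also gives (ii).

Let $\alpha$ and $\beta_h$ be as in (iii). All roots used below have at most $k+3\le\rho+1\le d$ nodes.

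The roots of size one and two of the vectors (a), (d) and (e) show that $\alpha$ vanishes inside the corresponding stable sets. This covers all pairs inside a class $S_l$, and all pairs of weight zero which are not contained in a block.

By Lemma 3.9, the vectors (b) show that $\alpha$ is a multiple of $a$ inside each $X_o$. If a block has several hubs, then $q\ge2$, and its sets $X_o$ share a switch–leaf edge of non-zero weight. Hence $\alpha=\lambda_ta$ inside $G_t$ for some $\lambda_t$.

The five roots listed in (c) give $\alpha_{uv}=\alpha_{vw}=-\alpha_{uw}$. So $\alpha$ is a single multiple $\lambda a$ on the pairs at distance one or two on the spine. The edge $o_tw_t$ shows that $\lambda_t=\lambda$. This proves (iii), and Theorem 3.3 applies.

To count the facets, let $h$ be a leaf and let $\ell$ be the number of leaves greater than $h$. Consider a block which contains one of these $\ell$ leaves. All its hubs are greater than $h$. Choose a number $\varphi(w)\in\{0,\dots,s\}$ for each of its leaves $w>h$. List its hubs in a fixed order and insert each such leaf $w$ after exactly $\varphi(w)$ hubs.

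As in the greedy algorithm of Edmonds [10], give each listed node the number of its neighbors in the support which precede it in the list. The listed nodes induce a complete bipartite graph with unit weights, and each edge is charged to its later end. So this vector satisfies (4) on the listed nodes, and every initial segment of the list is a root. It is therefore a vertex, and its value on $w$ is $\varphi(w)$.

By Lemma 3.2, these vertices can be combined over the blocks and extended to $T^h$. Thus $B(T^h)$ has at least $(s+1)^\ell$ vertices. As $h$ runs through the leaves, $\ell$ takes the values $0,\dots,mq-1$. The choices for different nodes $h$ are independent, which gives the bound. □

### 3.5 Number of facets

To assess Theorem 3.11, we use two upper bounds, which are proved in the Appendix.

**Bound 3.12** *For a given vector $a$, at most $d^{\,n(n-1)/2}$ inequalities (5) define facets of $P_{ext}$.*

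**Bound 3.13** *The polytope $P_{ext}$ has at most $n^2(2d^3)^{n(n-1)/2}$ facets.*

The first bound is asymptotically attained in the exponent, and the second is attained up to a constant factor in the exponent.

**Theorem 3.14**

*(i) For every $\epsilon>0$ there is $d_0$ such that, if $K\ge3$ and $n-K\ge d_0$, the chain inequalities with suitable parameters define at least $(n-K)^{(1/2-\epsilon)n^2}$ facets of $P_{ext}$.*

*(ii) There is a constant $c>0$ such that, for all $n$ and all $K\in\{3,\dots,n-3\}$, at least $(n-K)^{cn^2}$ facets of $P_{ext}$ are defined by chain or one-edge inequalities with a common left-hand side. In this range, $P_{ext}$ has $(n-K)^{\Theta(n^2)}$ facets.*

**Proof.** (i) The estimates below are for $d\to\infty$ and are uniform in $n\ge d+3$. Let $s=\lfloor d/\ln^2d\rfloor$, so that $s+1=d^{1-o(1)}$.

If $K\ge4$, take

$$q=\Big\lfloor \frac d{\ln d}\Big\rfloor,\qquad m=\Big\lfloor\frac{n-s-2}{s+q+k+14}\Big\rfloor .$$

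Then (10) holds, and $\rho+1\le d$ for large $d$. Since $s+k=o(q)$ and $q=o(n)$, we have $mq=(1-o(1))n$.

If $K=3$, take $m=1$ and $q=n-3s$. Then $\kappa=2$, and again $mq=(1-o(1))n$. Both (10) and $\rho+1\le d$ hold as soon as $s\ge k+16$, which is true for large $d$.

In both cases Theorem 3.11 gives at least $d^{(1/2-o(1))n^2}$ facets.

(ii) Part (i) with $\epsilon=1/4$ covers $d\ge d_0$. If $3\le d<d_0$ and $n$ is large, then $K\ge4$. The parameters $s=q=1$ and $m=\lfloor(n-3)/16\rfloor$ then give at least $2^{\binom m2}$ facets. This is at least $d^{cn^2}$ for a constant $c>0$ which depends only on $d_0$.

Finitely many pairs $(n,K)$ remain. For each of them, Theorem 3.7 gives at least two facets with the same left-hand side, so it suffices to decrease $c$. The last statement follows from Bound 3.13. □

### 3.6 At least $K$ clusters or at most $K$ clusters

Let $P^+_{ext}$ and $P^-_{ext}$ be the convex hulls of the vectors of the partitions with at least $K$ and at most $K$ clusters, respectively. Each contains $P_{ext}$ and a point outside the hyperplane (1). So both are full-dimensional by Lemma 3.1.

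**Theorem 3.15** *Let $K\in\{3,\dots,n-2\}$.*

*(i) Inequality (5) defines a facet of $P^+_{ext}$ if and only if it satisfies Conditions (i)–(iii) of Theorem 3.3. No further hypothesis on $K$ is needed.*

*(ii) The inequalities shown to be facet-defining in Theorems 3.3, 3.7 and 3.11 also define facets of $P^-_{ext}$.*

**Proof.** (i) The face contains the origin, so every equation which it satisfies is given by a form. The clusters of a feasible partition have at most $d+1$ nodes. Conversely, any such cluster forms a feasible partition together with singletons. The result is therefore Lemma 3.4.

(ii) As in [1, Remark 3.10], it is enough to find a tight partition with fewer than $K$ clusters, since it lies outside (1) and raises the dimension of the face by one. If $K\ge|T|+3$, take $Z$ and the singletons of $T$. In the anchored case, take the clusters $\{l\}\cup S_l$ and add the remaining nodes to the first one. For (8), take the single cluster $V$. □

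## 4 Separation

Once $a$ is fixed, the vectors $b_h$ can be optimized independently of each other. This allows exact separation of the two families despite their size.

**Theorem 4.1** *Let $(y^*,z^*)$ be a rational point with $y^*\ge0$. A one-edge inequality of minimum slack can be found in $O(n^3)$ operations. For given parameters $(s,q,m)$ satisfying (10), a chain inequality of minimum slack can be found in time polynomial in $n$ and in the encoding length of the point.*

**Proof.** For each edge $ij$ and each $h<i$, choose $\sigma(h)\in\{i,j\}$ so as to minimize $y^*_{h,\sigma(h)}$. This proves the first statement.

For the second, we must find a vertex of $B(T^h)$ which minimizes $\sum_jb_jy^*_{hj}$, for each node $h$ whose vector is not prescribed. Such a vertex exists because $y^*\ge0$ and $B(T^h)$ is a non-empty polyhedron in the non-negative orthant. The constraints (4) have integer coefficients of absolute value at most $n^2$. For such a polyhedron, a polynomial separation algorithm yields an optimal vertex in polynomial time [15]. It therefore suffices to maximize $a(U)-b(U)$ over $U\subseteq T^h$ for a given vector $b$.

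Consider a block $G_t$ and fix which of $o_t$ and $w_t$ belong to $U$. Enumerate the at most $2^k\le2q$ sets of available switches, and the number of other hubs in $U$. These hubs have the same neighbors, so we take the available ones with the smallest values of $b$. Each remaining available leaf is then included if and only if its contribution is positive. This gives the best value of the block for each of the at most four states of $(o_t,w_t)$.

The objective is now a sum of terms which each depend on at most three consecutive nodes of the spine. It is maximized by dynamic programming along the spine.

The same procedure works when some nodes are forced into or out of $U$. So it also computes the prescribed vectors through the formula in the proof of Lemma 3.2. □

## 5 Conclusion

We have extended the sub-representative inequalities of Alès and Knippel from one edge to arbitrary weighted graphs. Three rank conditions characterize the resulting facets when $|T|+3\le K\le n-2$, and also when $\kappa+1\le K\le n-2$ for $\kappa$-anchored inequalities. For $3\le K\le n-3$, the class contains polynomially separable families with $(n-K)^{\Theta(n^2)}$ facets. Up to the constant in the exponent, this is the number of all facets of $P_{ext}$.

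We do not obtain a complete description of $P_{ext}$. As $n-K$ grows, our bounds place the constant in the exponent of its number of facets between $1/2$ and $3/2$, and we leave its value open. We have not run numerical experiments. The one-edge inequalities, which need no additional variable and are separated in $O(n^3)$ operations, are the natural first candidates for a branch-and-cut algorithm.

## Appendix

Both proofs use the fact that a full-dimensional simplex with integer vertices in $\mathbb R^p$ has volume at least $1/p!$. Bounding the number of facets of a 0/1-polytope in this way goes back to Bárány (see [13, 19]).

**Proof of Bound 3.12.** Fix $h$ and let $p=|T^h|$. If $p=0$, there is only one choice of $b_h$. Otherwise, Condition (i) shows that in a facet-defining inequality $b_h$ has $p$ linearly independent roots $U_1,\dots,U_p$ with at most $d$ nodes each. Associate with $b_h$ the simplex $\mathrm{conv}(0,U_1,\dots,U_p)$.

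An interior point $\eta$ of this simplex is a positive combination of the $U_i$. Hence $b_h$ is the unique minimizer of $\eta^Tb$ over $B(T^h)$. The simplices associated with different vectors $b_h$ therefore have disjoint interiors.

All these simplices lie in $\{\eta\ge0:\sum_j\eta_j\le d\}$, whose volume is $d^p/p!$. So there are at most $d^p\le d^{\,n-h}$ choices for $b_h$. Multiplying over $h$ gives the bound. □

**Proof of Bound 3.13.** Eliminate $y_{12}$ by (1). By Lemma 3.1, $P_{ext}$ becomes a full-dimensional integer polytope in dimension $D=D_1+D_2$, with $D_1=\binom n2-1$ coordinates $y$ and $D_2=\binom{n-1}2$ coordinates $z$. Its vertices are non-negative and satisfy

$$\sum y_{ij}\le d,\qquad \sum z_{ij}=\sum_C\binom{|C|-1}2\le \frac{d^2}2.$$

Its volume is thus at most $d^{D_1}(d^2/2)^{D_2}/(D_1!\,D_2!)$.

Triangulate it without adding vertices. The number of full-dimensional simplices is at most

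$$\binom D{D_1}d^{D_1}\Big(\frac{d^2}2\Big)^{D_2}\le2^{D_1}d^{D_1+2D_2}\le(2d^3)^{n(n-1)/2}.$$

Each facet of $P_{ext}$ contains a facet of one of these simplices and is determined by it. A simplex has $D+1\le n^2$ facets, which gives the bound. □
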